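# Optimal Last-iterate Convergence of Mirror Descent against Best Response in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study time-varying zero-sum games in which one player runs Mirror Descent (MD) and the other best-responds. Recent work [1] introduced decomposable games, in which some fixed strategy is $O(t^{-\alpha})$-optimal in round $t$, and stated last-iterate rates with every exponent below $\min\{\alpha,1/2\}$. We show that this statement fails: no vanishing step-size schedule fixed in advance converges on the whole class. We then give an adaptive step size that does, for every strongly convex mirror map and with the same feedback. Its gap in round $t$ is at most $O(t^{-\alpha})$ plus the $t$-th term of a square-summable sequence. Conversely, every sufficiently small gap sequence of this form can be forced against every step-size rule. In particular, the $k$-th largest gap of the infinite run is $O(k^{-\min\{\alpha,1/2\}})$, with no logarithmic loss, and the exponent is optimal. For periodic and convergent perturbed games, we prove that Hedge and projected gradient descent with step size $t^{-p}$ have gap $O(t^{-\min\{p,\alpha\}})$ in every round, which is polynomially faster than the rate stated in [1]. The upper bounds extend to asymptotic zero-sum games.

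## KEYWORDS

Last-iterate convergence, Time-varying games, Mirror descent, Adaptive step sizes

## 1 INTRODUCTION

When payoffs change over time, a guarantee on average play says little about the strategy used in a given round. Last-iterate guarantees address this, but they are fragile. Optimistic methods, which converge in a fixed zero-sum game, can diverge in a periodic game whose equilibrium never moves [8, 9].

Heterogeneous learning offers another route. In [1], Player X runs MD with step size $\eta_t$ and Player Y best-responds. The games are *decomposable*: they may change abruptly and aperiodically, but up to errors of order $t^{-\alpha}$ they share a Nash policy. The main theorem [1, Theorem 2] states that the gap $\gamma_t$ between the worst-case loss of Player X and the current game value is $o(1/(t\eta_t))$. For the admissible schedules $\eta_t=t^{-p}$ this reads $o(t^{-(1-p)})$, with $1-p<\min\{\alpha,1/2\}$.

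The argument in [1] establishes $\sum_t\eta_t\gamma_t<\infty$. Its last step passes from this sum to a bound on each term, which is not valid without a property such as monotonicity. In fact $\gamma_t$ need not tend to zero (Proposition 8). This leaves the following question.

**Can MD against Best Response converge in every decomposable game, and what is the best possible guarantee?**

**Our Contributions.** We answer both parts.

- We give a step-size rule for which $\gamma_t\le O(t^{-\alpha})+\xi_t$ with $\sum_t\xi_t^2<\infty$ (Theorem 2). Hence only $O(\theta^{-1/\alpha}+\theta^{-2})$ rounds ever have gap above $\theta$. The theorem also allows errors that decay more slowly than any polynomial, so one choice of parameters converges in all decomposable games.
- We prove a matching converse. Against any step-size rule, any small $t^{-\alpha}$ term plus any small square-summable sequence occurs as the exact gap sequence (Theorem 9). So no rate indexed by time exists on this class, and the right measure is the $k$-th largest gap. Its optimal exponent is $\min\{\alpha,1/2\}$ for MD and $\alpha$ for unrestricted learners (Propositions 6 and 10).
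- For periodic and convergent perturbed games, where rates indexed by time do exist, we keep the schedule $t^{-p}$ of [1]. For Hedge and projected gradient descent we improve the exponent from $1-p$ to $\min\{p,\alpha\}$ (Theorem 5). Nash policies may be non-unique and may lie on the boundary.

### 1.1 Comparison with Related Work

**Heterogeneous Learning and Time-Varying Games.** Learning against a best responder in a fixed game is studied in [11, 14, 17]. Last-iterate results for changing games assume periodic or convergent payoffs [5, 7, 8, 9]. The dynamics, the decomposable class and the gap used here are those of [1].

**Adaptive Step Sizes.** Polyak's step size [19] is proportional to the gap. It extends to sequences of convex functions with a common minimizer when their optimal values are known [22]. Level methods [16] and Polyak-type rules for MD [23] estimate the optimal value of one fixed function. Here the value may change in every round and is never revealed. Our rule combines Polyak's step with a cutting-plane estimate of the gap and a normalization in the style of AdaGrad [6]. The Euclidean case of Theorem 5 follows known analyses of incremental methods [18] and sharp minima [15]. Hedge needs an additional argument at the boundary.

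**Cutting Planes.** With an exact common Nash policy, our problem is an instance of the cutting-plane game of Gollapudi et al. [10]. Bounded total loss is achievable in that game [4, 10, 12]. The strongest robust result we know is due to Sakaue [20], and in our setting it gives $\sum_{t\le T}\gamma_t=O(1+\sum_{t\le T}t^{-\alpha})$. This implies last-iterate convergence only for $\alpha>1$, whereas we cover every $\alpha>0$. Those algorithms change the metric or jump to the center of a body, so they are not step-size rules for MD. The bounds of [4, 12, 20] depend on the dimension much more mildly than ours. Our main tool, Lemma 3, is proved by a recursion on hyperplane slices, an idea used for chasing nested convex bodies by Bansal et al. [2].

## 2 PRELIMINARIES

**Notations.** We write $\Delta_n$ for the probability simplex in $\mathbb R^n$, $e_i$ for its vertices and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean, and $\|A\|_{\max}=\max_{i,j}|a_{ij}|$. Inequalities between vectors are coordinatewise. The matrix with columns $w$ and $w'$ is $[w,w']$.

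### 2.1 Time-Varying Zero-Sum Games

In round $t\ge1$, Player X chooses $x_t\in\Delta_n$, Player Y chooses $y_t\in\Delta_m$, and X loses $x_t^\top C_ty_t$. Throughout, $\|C_t\|_{\max}\le M/2$ for some $M\ge1$. For a matrix $C$, let
$$V_C(x)=\max_{y\in\Delta_m}x^\top Cy,\qquad v_C^*=\min_{x\in\Delta_n}V_C(x).$$
The maximizers form the set $\mathrm{BR}(x;C)$, and the minimizers form the Nash policy set $\mathcal X_C^*$. Both $V_C(x)$ and $v_C^*$ are 1-Lipschitz in $C$ for $\|\cdot\|_{\max}$. The *semi-duality gap* is
$$\gamma_t=V_{C_t}(x_t)-v^*_{C_t}\ge0 .$$
When $\gamma_t\to0$, we write $\gamma_k^\downarrow$ for the $k$-th largest term of the sequence.

### 2.2 Mirror Descent

Let $\psi$ be continuous on $\Delta_n$ and $\sigma$-strongly convex for the $\ell_1$ norm, and put $D(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$. For step sizes $\eta_t\ge0$, the dynamics are
$$y_t\in\mathrm{BR}(x_t;C_t),\quad g_t=C_ty_t,\quad x_{t+1}=\arg\min_{x\in\Delta_n}\{\eta_t\langle g_t,x\rangle+D(x,x_t)\}.\tag{MD-BR}$$
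Player X observes only $g_t$. As usual, $\psi$ is differentiable on a set that contains $x_1$ and the relative interior of $\Delta_n$ and is preserved by the update. Set $\Omega=\max_iD(e_i,x_1)<\infty$.

The choice $\psi=\frac12\|x\|^2$ gives projected gradient descent (PGD). Negative entropy gives Hedge, for which $D$ is the KL divergence. We use the standard one-step estimates [3].

**LEMMA 1.** *For every $u\in\Delta_n$,*
$$D(u,x_{t+1})\le D(u,x_t)-\eta_t\langle g_t,x_t-u\rangle+\frac{\eta_t^2\|g_t\|_\infty^2}{2\sigma},\qquad\|x_{t+1}-x_t\|_1\le\frac{\eta_t\|g_t\|_\infty}{\sigma}.$$

## 3 SETUP AND ALGORITHM

Player X fixes a nonincreasing *tolerance sequence* $\tau_t\in(0,1]$ with $\tau_t\to0$.

**ASSUMPTION 1.** *There are $x^*\in\Delta_n$ and $L\ge0$, both unknown to Player X, such that $V_{C_t}(x^*)-v^*_{C_t}\le L\tau_t$ for all $t$.*

**EXAMPLE 1 (DECOMPOSABLE GAMES).** In [1], $C_t=A_t+\mathcal E_t$, where $A_t$ is bounded, $\|\mathcal E_t\|_{\max}=O(t^{-\varepsilon})$, and $\operatorname{dist}(x^*,\mathcal X^*_{A_t})=O(t^{-q})$ for some $x^*$ and some $\varepsilon,q>0$. Put $\alpha=\min\{\varepsilon,q\}$. Then
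$$V_{C_t}(x^*)-v^*_{C_t}\le\sqrt n\,\|A_t\|_{\max}\operatorname{dist}(x^*,\mathcal X^*_{A_t})+2\|\mathcal E_t\|_{\max}=O(t^{-\alpha}).$$
So Assumption 1 holds with $\tau_t=t^{-\alpha}$. It also holds with $\tau_t=1/\ln(t+2)$, whatever $\alpha$ is.

Since $\langle g_t,x_t\rangle=V_{C_t}(x_t)$ and $\langle g_t,x^*\rangle\le V_{C_t}(x^*)$, Assumption 1 gives
$$\langle g_t,x_t-x^*\rangle+L\tau_t\ \ge\ \gamma_t\ \ge\ 0.\tag{1}$$
Each round therefore reveals a linear constraint on the unknown pair $(x^*,L)$. Algorithm 1 keeps all pairs that satisfy these constraints, normalized to lie in $\Delta_{n+1}$. Its step is proportional to the largest normalized gap that they permit.

---

**Algorithm 1** MD against Best Response with cutting-plane step sizes

**Require:** $x_1$, $\psi$, $(\tau_t)$. Set $K_0=\Delta_{n+1}$ and $R_1=1$.

For $t=1,2,\dots$:

1. Play $x_t$ and observe $g_t$. Set $b_t=(\langle g_t,x_t\rangle\mathbf 1-g_t,\ \tau_t)\in\mathbb R^{n+1}$.
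2. Set $K_t=\{u\in K_{t-1}:\langle b_t,u\rangle\ge0\}$ and $h_t=\max_{u\in K_t}\langle b_t,u\rangle$.
3. Set $\eta_t=h_t/R_t$ if $h_t/R_t\ge\tau_t$, and $\eta_t=0$ otherwise.
4. Compute $x_{t+1}$ by (MD-BR), and set $R_{t+1}=R_t(1+\eta_t^2)$.

---

Step 2 is a linear program in $n+1$ variables. The step size uses none of $L$, $M$, $\sigma$, $\Omega$ or the game values.

Note that $\|b_s\|_\infty\le M$, and that $\langle b_s,e_{n+1}\rangle\ge\tau_t$ for $s\le t$. Hence
$$K_t\supseteq(1-\lambda)e_{n+1}+\lambda\Delta_{n+1}\qquad\text{for }\lambda=\tau_t/(M+1).\tag{2}$$
In particular $K_t$ has positive $n$-dimensional volume.

## 4 CONVERGENCE ANALYSIS

### 4.1 Convergence in Time-Varying Zero-Sum Games

Put $H=(1+M^2)\max\{1,M^2/(8\sigma)\}$ and
$$\kappa_t=\min\Big\{(4n+7)^{2n},\ 18n\Big(1+n\log_2\frac{M+1}{\tau_t}\Big)\Big\},\qquad\bar R_t=2\kappa_t\big(\Omega+H\ln(2\kappa_tH)\big).$$
The first term in the minimum bounds $\bar R_t$ by a constant that depends only on $n,M,\sigma,\Omega$. The second shows that $\kappa_t=O(n^2\log(t+1))$ when $\tau_t=t^{-\alpha}$.

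**THEOREM 2.** *Under Assumption 1, Algorithm 1 satisfies, for every $t$,*
$$\gamma_t\le(1+L)\,\bar R_t\max\{\tau_t,\eta_t\},\qquad\sum_{s\le t}\eta_s^2\le(1+M^2)\ln\bar R_t .$$
*In particular $\sum_t\eta_t^2<\infty$ and $\gamma_t\to0$.*

**PROOF OF THEOREM 2.** Lemma 1 controls the regret against a fixed comparator, but $h_t$ is attained at a different point in each round. The following lemma, proved in the appendix, shows that this costs only a factor independent of the horizon.

**LEMMA 3.** *Let $K_1\supseteq\dots\supseteq K_T$ be nonempty compact convex subsets of $\Delta_{n+1}$. Let $f_1,\dots,f_T\in\mathbb R^{n+1}$ and $S\ge0$ satisfy, for all $t\le T$,*
$$\langle f_t,u\rangle\ge0\quad\text{for }u\in K_t,\qquad f_1+\dots+f_t\le S\mathbf 1 .$$
*Then $\sum_{t\le T}\max_{u\in K_t}\langle f_t,u\rangle\le\kappa S$ for each of the following values:*

*(a) $\kappa=(4n+7)^{2n}$;*

*(b) $\kappa=18n\big(1+\log_2(\operatorname{vol}K_1/\operatorname{vol}K_T)\big)$, provided $\operatorname{vol}K_T>0$.*

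Let $u^*=(x^*,L)/(1+L)\in\Delta_{n+1}$. By (1), $\langle b_t,u^*\rangle\ge\gamma_t/(1+L)\ge0$ for all $t$. So $u^*$ lies in every $K_t$, and Step 3 gives
$$\gamma_t\le(1+L)h_t\le(1+L)R_t\max\{\tau_t,\eta_t\}.\tag{3}$$

Fix $T$, and write $R=R_{T+1}$ and $Q=\sum_{t\le T}\eta_t^2$. We have $\eta_t\le h_t\le M$, and $\ln(1+z)\ge z/(1+z)$ for $z\ge0$. Therefore
$$Q\le(1+M^2)\sum_{t\le T}\ln(1+\eta_t^2)=(1+M^2)\ln R.\tag{4}$$

Take $f_t=\eta_tb_t$. For $i\le n$ and $t\le T$, summing Lemma 1 with $u=e_i$ gives
$$\sum_{s\le t}f_{s,i}=\sum_{s\le t}\eta_s\langle g_s,x_s-e_i\rangle\le\Omega+\frac{M^2}{8\sigma}Q .$$
The last coordinate satisfies $\sum_{s\le t}\eta_s\tau_s\le Q$, because every nonzero $\eta_s$ is at least $\tau_s$. By (4), Lemma 3 applies with $S=\Omega+H\ln R$. By (2), the volume ratio is at most $((M+1)/\tau_T)^n$. Since $R_{t+1}-R_t=\eta_th_t$, we obtain
$$R-1=\sum_{t\le T}\eta_th_t\le\kappa_T(\Omega+H\ln R).$$
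Concavity of the logarithm gives $\ln R\le R/(2\kappa_TH)+\ln(2\kappa_TH)-1$. Substituting this and using $\kappa_TH\ge1$ yields $R\le\bar R_T$. As $R_T\le R$, the theorem follows from (3) and (4). $\square$

**COROLLARY 4.** *In a decomposable game with exponent $\alpha$, Algorithm 1 with $\tau_t=t^{-\alpha}$ satisfies*
$$\#\{t\ge1:\gamma_t>\theta\}=O(\theta^{-1/\alpha}+\theta^{-2}),\qquad\gamma_k^\downarrow=O\big(k^{-\min\{\alpha,1/2\}}\big).$$
*The constants depend on the game only through $n,M,L,\alpha$. If $\alpha>1/2$, then $\sum_t\gamma_t^2<\infty$. With $\tau_t=1/\ln(t+2)$, the algorithm achieves $\gamma_t\to0$ in every decomposable game.*

**PROOF.** Let $c=(1+L)\sup_t\bar R_t$. If $\gamma_t>\theta$, then $t^{-\alpha}>\theta/c$ or $\eta_t>\theta/c$. The first happens at most $(c/\theta)^{1/\alpha}$ times, and the second at most $(c/\theta)^2\sum_t\eta_t^2$ times. Inverting this count bounds $\gamma_k^\downarrow$. The other claims follow directly from Theorem 2 and Example 1. $\square$

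For the two classes that motivated [1], prescribed step sizes suffice and give a bound in every round.

**THEOREM 5 (PERIODIC AND CONVERGENT PERTURBED GAMES).** *Let $C_t=A_t+\mathcal E_t$, where $A_t$ has period $P\ge1$, $\mathcal X^*=\bigcap_t\mathcal X^*_{A_t}\ne\emptyset$, and $\|\mathcal E_t\|_{\max}=O(t^{-\alpha})$. Run (MD-BR) with PGD or Hedge and $\eta_t=t^{-p}$, where $\max\{1/2,1-\alpha\}<p<1$. Then*
$$\gamma_t+\operatorname{dist}(x_t,\mathcal X^*)=O\big(t^{-\min\{p,\alpha\}}\big).$$

**REMARK 1.** Throughout this range, $\min\{p,\alpha\}$ exceeds the exponent $1-p$ of [1, Corollaries 4 and 5]. For $\alpha=0.7$ and $p=0.8$, a setting simulated in [1], the rate improves from $t^{-0.2}$ to $t^{-0.7}$. When $p\ge\alpha$, no learner has a better worst-case rate (Proposition 10). The constant in Theorem 5 depends on the matrices.

The cap $1/2$ in Corollary 4 comes from the form of the MD update. Playing a center of the feasible set, as in [10], removes it.

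**PROPOSITION 6.** *Keep Steps 1 and 2 of Algorithm 1, but let $x_t\in\Delta_n$ be proportional to the first $n$ coordinates of the centroid of $K_{t-1}$. Under Assumption 1 with $\tau_t=t^{-\alpha}$, we have $\gamma_t\to0$ and $\gamma_k^\downarrow=O(k^{-\alpha})$ for every $\alpha>0$.*

### 4.2 Extension to Asymptotic Zero-Sum Games

Now let Player Y have its own payoff matrix $B_t$, so that $y_t\in\mathrm{BR}(x_t;B_t)$. Player X still observes $g_t=C_ty_t$.

**THEOREM 7.** *If $\|C_t-B_t\|_{\max}\le L'\tau_t$ for all $t$, then Theorem 2, Corollary 4 and Proposition 6 hold with $L+2L'$ in place of $L$. If $\|C_t-B_t\|_{\max}=O(t^{-\alpha})$, then Theorem 5 holds.*

This hypothesis bounds each discrepancy, whereas [1, Theorem 7] bounds a weighted sum of them.

**REMARK 2.** The proof of Theorem 2 uses only (1) and $\|g_t\|_\infty\le M/2$. It therefore covers any loss $F_t(x,y)$ that is convex in $x\in\Delta_n$, when $y_t$ is a best response and $g_t$ is a bounded subgradient of $F_t(\cdot,y_t)$ at $x_t$.

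## 5 LOWER BOUNDS

Learners in this section are deterministic. A game constructed along a run is therefore a fixed sequence of matrices on which the learner repeats that run.

### 5.1 Prescribed Step Sizes

**PROPOSITION 8.** *Let $n=2$, and fix $\psi$, $x_1$ and a sequence $\eta_t\to0$. There are bounded games $C_t$, all with the same unique equilibrium, for which (MD-BR) has $\limsup_t\gamma_t>0$.*

**PROOF.** Choose $w\in\{(1,-1),(1,-2)\}$ with $a=|\langle w,x_1\rangle|>0$. Since $\eta_t\to0$, there are $s_t\in(0,1]$ with $s_t=1$ infinitely often and $\sum_t\eta_ts_t\le\sigma a/8$. Let $C_t=s_t[w,-w]$. These games have the same unique equilibrium and value $0$, so $\gamma_t=s_t|\langle w,x_t\rangle|$. Lemma 1 gives $\|x_t-x_1\|_1\le a/4$ for all $t$. Hence $\gamma_t\ge a/2$ whenever $s_t=1$. $\square$

These games are decomposable for all $\varepsilon,q>0$. Taking $\eta_t=t^{-3/4}$ gives a counterexample to [1, Theorem 2].

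### 5.2 Arbitrary Step Sizes

**THEOREM 9.** *Let $n\ge3$, and suppose $\nabla\psi$ is Lipschitz near some relative interior point of $\Delta_n$, as it is for PGD and Hedge. For each $x_1$ there is $c>0$ with the following property. Let $\delta_t\in[0,c]$ and $\xi_t\ge0$ with $\sum_t\xi_t^2\le c^2$. For every rule that chooses $\eta_t$ from the history up to round $t$, even one that sees $C_t$, there are bounded games $C_t=A_t+\mathcal E_t$ and best responses such that*

- *the games $A_t$ have a common Nash policy and $\|\mathcal E_t\|_{\max}=\delta_t$;*
- *$\gamma_t=\delta_t+\xi_t$ for every $t$.*

With $\delta_t=c\tau_t$, this matches Theorem 2 up to constants. Taking $\xi_t$ proportional to $t^{-1/2}/\ln(t+1)$ shows that the exponent in Corollary 4 is optimal. Taking $\xi_t=c2^{-k}$ at sufficiently sparse times $t_k$, and zero elsewhere, rules out any bound $\gamma_t=O(\omega_t)$ with a fixed sequence $\omega_t\to0$.

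### 5.3 Arbitrary Learners

Neither the term $\tau_t$ nor the use of a tolerance sequence can be avoided.

**PROPOSITION 10.** *Let $n=2$ and consider any learner.*

*(a) There are games $C_t=A+\mathcal E_t$ with $\|\mathcal E_t\|_{\max}=\tau_t$ and $\gamma_t\ge\tau_t$ for all $t$.*

*(b) There are bounded games $C_t=A_t+\mathcal E_t$, where the $A_t$ have a common Nash policy and $\mathcal E_t\to0$, such that $\gamma_t\not\to0$.*

**PROOF.** (a) Let $w=(1,-1)$ and $C_t=[w+a_t\mathbf 1,-w-a_t\mathbf 1]$, where $|a_t|=\tau_t$ and $a_t\langle w,x_t\rangle\ge0$. The value is $0$, and $\gamma_t=|\langle w,x_t\rangle|+\tau_t$.

(b) Use one-column games, in stages $k=1,2,\dots$. In stage $k$, set $C_t=e_1/k$ as long as $x_{t,1}>1/2$. In the first round with $x_{t,1}\le1/2$, set $C_t=e_2$ and end the stage. If stage $k$ never ends, the games are eventually constant and eventually $\gamma_t>1/(2k)$. Otherwise $\gamma_t\ge1/2$ at the end of every stage, and the games decompose with $A_t\in\{0,e_2\}$ and $\mathcal E_t\to0$. $\square$

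## 6 CONCLUSION

MD against Best Response converges in every decomposable game once its step size adapts to the observed losses. Its best possible guarantee is the perturbation level plus a square-summable sequence. In periodic and convergent perturbed games, ordinary schedules give a bound in every round.

Our bounds are tight for a fixed number of actions. The horizon-free constant in Theorem 2 is $n^{O(n)}$, and our polynomial alternative grows with $\log(1/\tau_t)$. We do not know whether a step-size rule can have a constant that is both polynomial and horizon-free.

## APPENDIX: MISSING PROOFS

**PROOF OF LEMMA 3(a).** Let $N=n+1$. We prove a more general statement by induction on $d$.

*Claim.* Let $K_1\supseteq\dots\supseteq K_T$ be nonempty compact convex subsets of $o+\mathbb R_+^N$, where $o\in\mathbb R^N$ and $\dim K_1\le d$. Let $\phi_0,\dots,\phi_T$ be affine functions on $\mathbb R^N$ with gradients $\Lambda_t\ge0$, such that $\phi_t\le\phi_{t-1}$ on $K_t$. Then
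$$\sum_{t=1}^T\max_{K_t}(\phi_{t-1}-\phi_t)\le(4N+3)^{2d}S,\qquad\text{where }S=\max_{K_1}\phi_0-\min_{0\le t\le T}\phi_t(o).$$

Part (a) is the case $o=0$, $d=n$ and $\phi_t(u)=\langle S\mathbf 1-\sum_{s\le t}f_s,u\rangle$.

If $K_1=\{u\}$, the sum telescopes to $\phi_0(u)-\phi_T(u)\le\phi_0(u)-\phi_T(o)\le S$. This proves the case $d=0$.

Let $d\ge1$. After a translation and the subtraction of a common constant, $o=0$ and $\min_t\phi_t(0)=0$. Since the sets are nested,
$$\phi_0(u)\ge\phi_1(u)\ge\dots\ge\phi_r(u)\qquad\text{for }u\in K_r.\tag{5}$$

Let $w_i(t)$ be the length of the range of $u_i$ on $K_t$. Divide time into blocks $[a_j,a_{j+1})$, $j=1,\dots,J$, as follows. Put $a_1=1$, and let $a_{j+1}$ be the first $t>a_j$ such that $w_i(t)\le w_i(a_j)/(2N)$ for all $i$. If there is no such $t$, or if $K_{a_j}$ is a point, stop with $J=j$ and $a_{J+1}=T+1$.

Let $\underline u^j$ and $\overline u^j$ be the coordinatewise minimum and maximum of $K_{a_j}$. Define
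$$U_j=\max_{K_{a_j}}\phi_{a_j-1},\qquad S_j=U_j-\min_{a_j-1\le t<a_{j+1}}\phi_t(\underline u^j).$$
By (5) and $\Lambda_t\ge0$, we have $S=U_1\ge U_2\ge\dots\ge U_J\ge0$ and $0\le S_j\le S$.

*Step 1: block $j$ contributes at most $4N(4N+3)^{2(d-1)}S_j$.*

If $K_{a_j}$ is a point, this follows from the case $d=0$ with corner $o=\underline u^j$. Otherwise let $r$ be the last time of the block. Some coordinate $i$ has $w_i(r)>w_i(a_j)/(2N)$, and in particular $w_i(r)>0$. Let $c$ be the midpoint of the range of $u_i$ on $K_r$. For $t$ in the block, the slices $K'_t=K_t\cap\{u_i=c\}$ are nonempty, nested and of dimension at most $d-1$.

Given $u\in K_t$, choose $u'\in K_r$ with $|u_i'-c|=w_i(r)/2$ and with $c$ between $u_i$ and $u_i'$. Then $\lambda u+(1-\lambda)u'\in K_t'$ for
$$\lambda=\frac{|u'_i-c|}{|u'_i-u_i|}\ge\frac{w_i(r)}{2w_i(a_j)}\ge\frac1{4N}.$$
The function $\phi_{t-1}-\phi_t$ is affine and nonnegative on $K_t$. Hence its maximum on $K_t$ is at most $4N$ times its maximum on $K'_t$. Applying the induction hypothesis to the slices, with corner $\underline u^j$, proves Step 1.

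*Step 2: $\sum_jS_j\le(4N+6)S$.*

Fix $z\in K_T$, so that $0\le\underline u^1\le\dots\le\underline u^J\le z$. For $j\le J-2$, let $t$ attain the minimum in the definition of $S_j$. We use three consequences of (5).

(i) We have $\langle\Lambda_t,z\rangle=\phi_t(z)-\phi_t(0)\le S$. Hence $\Lambda_{t,i}z_i\le S$ for every $i$.

(ii) For $u\in K_{a_{j+1}}$ we have $\phi_t(u)\le U_j$, that is, $\langle\Lambda_t,u-\underline u^j\rangle\le S_j$. Every term of this inner product is nonnegative. Maximizing $u_i$ gives $\Lambda_{t,i}w_i(a_{j+1})\le S_j$, and hence $\Lambda_{t,i}w_i(a_{j+2})\le S_j/(2N)$.

(iii) We have $U_{j+2}\le\max_{K_{a_{j+2}}}\phi_t\le\phi_t(\overline u^{j+2})$.

Together they give
$$\begin{aligned}S_j&\le U_j-U_{j+2}+\langle\Lambda_t,\overline u^{j+2}-\underline u^{j+2}\rangle+\langle\Lambda_t,\underline u^{j+2}-\underline u^j\rangle\\&\le U_j-U_{j+2}+\frac{S_j}2+S\sum_{i:z_i>0}\frac{\underline u_i^{j+2}-\underline u_i^j}{z_i}.\end{aligned}$$
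Coordinates with $z_i=0$ drop out, since $\underline u_i^j=0$ for all $j$. Summing over $j\le J-2$ and telescoping yields $\frac12\sum_{j\le J-2}S_j\le2S+2NS$. The remaining blocks, at most two, add at most $2S$. This proves Step 2.

Since $4N(4N+6)\le(4N+3)^2$, the two steps complete the induction. $\square$

**PROOF OF LEMMA 3(b).** Start a new epoch whenever the volume of $K_t$ falls below half its value at the start of the current epoch. There are at most $1+\log_2(\operatorname{vol}K_1/\operatorname{vol}K_T)$ epochs. Consider one with last time $r$, and let $z$ be the centroid of $K_r$.

For $t$ in this epoch, let $v$ maximize $\langle f_t,\cdot\rangle$ on $K_t$. The set $\frac1{3n}v+(1-\frac1{3n})K_t$ lies in $K_t$ and has volume at least $\frac23\operatorname{vol}K_t$. On it, $\langle f_t,\cdot\rangle\ge\langle f_t,v\rangle/(3n)$. Since $\operatorname{vol}K_r\ge\frac12\operatorname{vol}K_t$, this set covers at least one sixth of $K_r$. Averaging over $K_r$ gives $\langle f_t,v\rangle\le18n\langle f_t,z\rangle$.

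All $\langle f_t,z\rangle$ with $t\le r$ are nonnegative, and their sum is at most $S$. So the epoch contributes at most $18nS$. $\square$

The proof of Theorem 5 uses the following recursion.

**LEMMA 11.** *Let $j\in\{1,2\}$, $0<\beta\le p<1$ and $c_1,c_2>0$. If a bounded sequence $\Phi_t\ge0$ satisfies*
$$\Phi_{t+P}\le\Phi_t-c_1t^{-p}\Phi_t^{1/j}+c_2t^{-p-\beta}\qquad\text{for all }t,$$
*then $\Phi_t=O(t^{-j\beta})$.*

**PROOF.** Choose $F>0$ with $\Phi_t\le F^j$ for all $t$. For $t_0\ge P$, put $Z=F(2t_0)^\beta$. Take $t_0$ so large that
$$Z^j\ge4c_2,\qquad c_1Z\ge2c_2,\qquad c_1t_0^{1-p}\ge4P(2F)^{j-1}.$$
We show that $\Phi_t\le(Zt^{-\beta})^j$ for $t\ge t_0$. This holds for $t_0\le t<t_0+P$. Suppose it holds at $t$. The right side of the recursion is convex in $\Phi_t$, so it suffices to bound it at the two endpoints $0$ and $(Zt^{-\beta})^j$.

At $0$ it equals $c_2t^{-p-\beta}\le Z^j(t+P)^{-j\beta}$. At the other endpoint, using $Zt^{-\beta}\le2F$, it is at most
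$$(Zt^{-\beta})^j-\tfrac12c_1Zt^{-p-\beta}\le(Zt^{-\beta})^j(1-2P/t)\le Z^j(t+P)^{-j\beta}.\qquad\square$$

**PROOF OF THEOREM 5.** Put $\beta=\min\{p,\alpha\}$ and $W_t=V_{A_t}-v^*_{A_t}\ge0$. Uniformly over $u\in\mathcal X^*$,
$$\langle g_t,x_t-u\rangle\ge V_{C_t}(x_t)-V_{C_t}(u)\ge W_t(x_t)-O(t^{-\alpha}).\tag{6}$$
Hoffman's bound [13] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Here $\mathcal X^*=\{x\in\Delta_n:A_s^\top x\le v^*_{A_s}\mathbf 1,\ s\le P\}$. So there is $\mu>0$ with
$$\sum_{s=t}^{t+P-1}W_s(x)\ge\mu\operatorname{dist}(x,\mathcal X^*)\qquad\text{for all }x\in\Delta_n\text{ and all }t.$$

Suppose a sequence $z_t\in\Delta_n$ satisfies $\|z_t-x_t\|=O(t^{-\beta})$. Suppose also that it obeys the first inequality of Lemma 1, with the same $g_t$ and $\eta_t$, for all $u\in\mathcal X^*$. For $t\le s<t+P$, both $x_s$ and $z_s$ are within $O(t^{-\beta})$ of $z_t$. By (6), $\langle g_s,z_s-u\rangle\ge W_s(z_t)-O(t^{-\beta})$. Put $\Phi_t=\min_{u\in\mathcal X^*}D(u,z_t)$, and sum Lemma 1 over one period at the minimizing $u$. This gives constants $c_1,c_2>0$ with
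$$\Phi_{t+P}\le\Phi_t-c_1t^{-p}\operatorname{dist}(z_t,\mathcal X^*)+c_2t^{-p-\beta}.\tag{7}$$

*PGD.* Take $z_t=x_t$. Then $\Phi_t=\frac12\operatorname{dist}(x_t,\mathcal X^*)^2$, and Lemma 11 with $j=2$ gives $\operatorname{dist}(x_t,\mathcal X^*)=O(t^{-\beta})$.

*Hedge.* We apply (7) twice. Let $I$ be the union of the supports of the points of $\mathcal X^*$. By convexity, some $u^\circ\in\mathcal X^*$ has support $I$. Since $p+\beta>1$, Lemma 1 and (6) show that $D(u^\circ,x_t)$ is bounded. Hence $x_{t,i}\ge c_0>0$ for all $i\in I$ and all $t$.

First take $z_t=x_t$. For $u\in\mathcal X^*$, the inequality $\ln z\le z-1$ gives
$$D(u,x_t)\le\sum_{i\in I}u_i\frac{u_i-x_{t,i}}{x_{t,i}}\le\frac{\|u-x_t\|}{c_0}.$$
So (7) and Lemma 11 with $j=1$ give $\Phi_t=O(t^{-\beta})$. Let $\pi_t=\sum_{i\in I}x_{t,i}$. Jensen's inequality gives $\Phi_t\ge-\ln\pi_t\ge1-\pi_t$, so $1-\pi_t=O(t^{-\beta})$.

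Next let $z_t$ be $x_t$ conditioned on $I$. Then $\|z_t-x_t\|_1=2(1-\pi_t)=O(t^{-\beta})$. Moreover $z_t$ is exactly Hedge on the actions in $I$, so (7) applies to it. For $u\in\mathcal X^*$ we now have
$$D(u,z_t)\le\sum_{i\in I}\frac{(u_i-z_{t,i})^2}{z_{t,i}}\le\frac{\|u-z_t\|^2}{c_0}.$$
Lemma 11 with $j=2$ gives $\min_{u\in\mathcal X^*}D(u,z_t)=O(t^{-2\beta})$. By Pinsker's inequality, $z_t$ is within $O(t^{-\beta})$ of $\mathcal X^*$, and hence so is $x_t$.

In both cases, $\gamma_t\le W_t(x_t)+2\|\mathcal E_t\|_{\max}=O(t^{-\beta})$. $\square$

**PROOF OF PROPOSITION 6.** By (2), the centroid $z$ of $K_{t-1}$ has positive coordinates, so $x_t$ is well defined. The choice of $x_t$ gives $\langle b_t,z\rangle=\tau_tz_{n+1}\le\tau_t$. As in (3), $\gamma_t\le(1+L)h_t$.

Fix $\theta\in(0,1]$. Let $K_t^\theta$ be the closed $\ell_1$-neighborhood of $K_t$ of radius $\theta/(8nM)$ within the affine hull of $\Delta_{n+1}$. Consider a round with $h_t\ge\max\{\theta,2(n+1)\tau_t\}$, and let $v\in K_t$ attain $h_t$.

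Minkowski's centroid inequality [21] states that an $n$-dimensional convex body with centroid $z$ contains $z-(v-z)/n$ whenever it contains $v$. So $v'=z-(v-z)/n$ lies in $K_{t-1}$, and $\langle b_t,v'\rangle\le-h_t/(2n)$.

We have $\langle b_t,\cdot\rangle\le2h_t$ on $K_{t-1}^\theta$ and $\langle b_t,\cdot\rangle\ge-h_t/(8n)$ on $K_t^\theta$. Put $\lambda=1/(16n)$. The set $(1-\lambda)v'+\lambda K_{t-1}^\theta$ lies in $K_{t-1}^\theta$, and $\langle b_t,\cdot\rangle<-h_t/(8n)$ on it. It is therefore disjoint from $K_t^\theta$, which gives
$$\operatorname{vol}K_t^\theta\le(1-\lambda^n)\operatorname{vol}K_{t-1}^\theta .$$

Comparing with $\ell_1$ balls shows that $\operatorname{vol}K_0^\theta/\operatorname{vol}K_t^\theta\le(17nM/\theta)^n$ for all $t$. So there are at most $n(16n)^n\ln(17nM/\theta)$ such rounds. Any other round with $h_t\ge\theta$ has $2(n+1)t^{-\alpha}>\theta$. Thus $O(\theta^{-1/\alpha})$ rounds have $h_t\ge\theta$, and the proposition follows. $\square$

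**PROOF OF THEOREM 7.** Since $y_t\in\mathrm{BR}(x_t;B_t)$,
$$\langle g_t,x_t\rangle\ge V_{B_t}(x_t)-\|C_t-B_t\|_{\max}\ge V_{C_t}(x_t)-2\|C_t-B_t\|_{\max}.$$
We still have $\langle g_t,u\rangle\le V_{C_t}(u)$ for all $u$. Under the first hypothesis, (1) therefore holds with $L+2L'$. Under the second, the outer inequality of (6) holds. The earlier proofs use the best-response property only through these two inequalities. $\square$

**PROOF OF THEOREM 9.** Work in the affine hull of $\Delta_n$. Choose a closed ball $U$ in the relative interior, with center $x^*\ne x_1$ and radius $r$, on which $\nabla\psi$ is $\ell$-Lipschitz for some $\ell\ge\sigma$. Then $D(u,x)\le\frac\ell2\|u-x\|^2$ on $U$, while $D(u,x)\ge\frac\sigma2\|u-x\|^2$ everywhere. Choose $r_0>0$ and $c$ with
$$r_0\le\|x_1-x^*\|,\qquad r_0\big(1+2\sqrt{\ell/\sigma}\big)\le r,\qquad c=\frac{\sigma r_0}{2\ell}.$$
We construct the games inductively while maintaining $\|x_t-x^*\|\ge c$, which holds at $t=1$.

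*The game in round $t$.* The tangent space $\mathbf 1^\perp$ has dimension at least two, and $\xi_t\le c\le\|x_t-x^*\|$. So there is a unit vector $v\perp\mathbf 1$ with $\langle v,x_t-x^*\rangle=\xi_t$. Put
$$w=v-\langle v,x^*\rangle\mathbf 1,\qquad A_t=[w,-w],\qquad\mathcal E_t=\delta_t[\mathbf 1,-\mathbf 1].$$
Then $x^*\in\mathcal X^*_{A_t}$. Also $V_{C_t}(x)=|\langle v,x-x^*\rangle+\delta_t|$, which vanishes at $x^*-\delta_tv\in U$. Hence $\gamma_t=\xi_t+\delta_t$. Let Y play the first column, which is a best response. Then $g_t-v$ is a multiple of $\mathbf 1$.

*The progress of one step.* Suppose $\|x_{t+1}-x^*\|\le r_0$. Then $x_{t+1}$ is a relative interior point, so the tangential part of $\nabla\psi(x_t)-\nabla\psi(x_{t+1})$ equals $\eta_tv$. The three-point identity gives, for all $z\in\Delta_n$,
$$D(z,x_t)-D(z,x_{t+1})=\eta_t\langle v,x_t-z\rangle-D(x_t,x_{t+1}).\tag{8}$$
For $z=x^*+\xi_tv$ the inner product vanishes. Thus $\frac\sigma2\|z-x_t\|^2\le D(z,x_{t+1})\le\frac\ell2(2r_0)^2$, and so $x_t\in U$. It follows that $\eta_t\le\ell\|x_t-x_{t+1}\|$. Now (8) with $z=x^*$ yields
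$$D(x^*,x_t)-D(x^*,x_{t+1})\le\eta_t\xi_t-\frac{\sigma\eta_t^2}{2\ell^2}\le\frac{\ell^2\xi_t^2}{2\sigma}.\tag{9}$$

*The invariant.* Let $E_t=\min\{D(x^*,x_t),\sigma r_0^2/2\}$, so that $E_1=\sigma r_0^2/2$. If $\|x_{t+1}-x^*\|>r_0$, then $E_{t+1}=\sigma r_0^2/2$. Otherwise (9) applies. In both cases $E_{t+1}\ge E_t-\ell^2\xi_t^2/(2\sigma)$. Summing gives
$$D(x^*,x_{t+1})\ge\frac{\sigma r_0^2}2-\frac{\ell^2c^2}{2\sigma}=\frac{3\sigma r_0^2}8>\frac{\ell c^2}2 .$$
Hence $\|x_{t+1}-x^*\|\ge c$, and the construction continues. $\square$
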